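# Two-Sample High Dimensional Mean Tests Based on Iterated Prepivots: The Exact Range of Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prepivoting transforms a statistic by its bootstrap distribution function, and it can be repeated. We determine how large a dimension $p$ can be calibrated by $k$ rounds of exact bootstrap prepivoting in the two-sample mean problem with total sample size $N$. The coordinates are assumed bounded, with variances bounded away from zero, and the sample sizes comparable. Under two conditions on the correlation matrix, the maximum test based on the prepivoted signed Welch statistics has an extreme value null limit when
$$\log p=o\big(N^{(k+1)/(k+3)}\big).$$
This range is sharp for every fixed $k$. Thus the double bootstrap reaches the exponent $3/5$, and finitely many rounds reach any exponent below one. The proof rests on a Cramér-type theorem for the iterated bootstrap, with an explicit leading term for every $k$. If the absolute Welch statistic is prepivoted instead, then for $N^{1/2}\ll\log p\ll N$ there are bounded populations for which the size tends to one after any fixed number of rounds.

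*keywords*: High dimensional mean test; Iterated bootstrap; Prepivoting; Moderate deviations; Extreme value limit; Phase transition

## 1 Introduction

Two populations are often compared on far more features than there are observations. When few of the $p$ mean differences are nonzero, a natural test rejects for large values of the maximum of the coordinatewise statistics [1]. Its level is governed by marginal tail probabilities of order $1/p$, which must be known with small relative error. A calibration method can therefore be judged by the largest $p$ that it handles with $N$ observations.

Fan, Hall and Yao [2] showed that normal calibration of $t$ statistics works for $\log p=o(N^{1/3})$, and that the bootstrap extends this to $o(N^{1/2})$ for bounded data. Delaigle, Hall and Jin [3], Liu and Shao [4] and Chang, Shao and Zhou [5] treated unbounded data and two-sample statistics, without passing the exponent $1/2$. Relative errors of a single bootstrap were studied earlier by Robinson and Skovgaard [6]. More recently, Koike [7] and Das [8] proved second-order accuracy of double wild bootstraps for maxima. Jirak and Peer [9] obtained corrections of every order when $p$ grows polynomially. Wu, Guo and Zhou [10] gave relative error bounds for self-normalized maxima at thresholds $o(N^{1/6})$.

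Ghosh, Ayyala and Hellebuyck [11] proposed to prepivot each absolute Welch statistic, in the sense of Beran [12, 13], before taking the maximum. The attraction of prepivoting is that it can be iterated. At a fixed level, each round gains a factor $N^{-1/2}$ for a signed root and $N^{-1}$ for an absolute root [13, 14]. These are additive errors, and they say nothing about exponentially small levels. The limit theorem in [11] is stated for $\log p=o(N^2)$, but Section 2.3 shows that it fails in that range. What prepivoting and its iterates achieve in high dimensions has thus remained unsettled.

We answer this question for exact bootstrap distributions, comparable sample sizes and bounded nondegenerate coordinates. The bound may grow slowly, which also covers clipped data with exponential tails. There are three main results.

1. For the signed root, we find the leading relative tail error after any fixed number $k$ of rounds. It gives the range $\log p=o(N^{(k+1)/(k+3)})$, and this range cannot be enlarged. The known exponents $1/3$ and $1/2$ are the first two terms of the sequence $1/3,\ 1/2,\ 3/5,\ 2/3,\ 5/7,\dots$
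2. In this whole range the maximum has an extreme value limit, under dependence conditions that involve only the correlation matrix. No mixing condition or condition on mixed higher moments is needed.
3. For the absolute root, no fixed number of rounds gives a generally valid test when $N^{1/2}\ll\log p\ll N$. In our examples, iteration makes the error larger. The fixed-level ranking of the two roots is therefore reversed.

Section 2 constructs the test and states the results on its null distribution and power. Section 3 contains concluding remarks. All proofs are in the Appendix.

## 2 Methodology

We observe two independent random samples, of sizes $n$ and $m$, from the distributions of $(X_1,\dots,X_p)$ and $(Y_1,\dots,Y_p)$. Their mean vectors are $\boldsymbol\mu_x$ and $\boldsymbol\mu_y$, and we test
$$H_0:\boldsymbol\mu_x=\boldsymbol\mu_y\quad\text{against}\quad H_1:\boldsymbol\mu_x\ne\boldsymbol\mu_y .$$
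Put $N=n+m$, $r_x=n/N$ and $r_y=m/N$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 2.1 Overview on Iterated Prepivoting

One coordinate is described by a pair $P=(F,G)$ of compactly supported distributions on $\mathbb R$. Define
$$\kappa_P(s)=r_x\log\int e^{su/r_x}dF(u)+r_y\log\int e^{-su/r_y}dG(u),\qquad \eta_j(P)=\kappa_P^{(j)}(0).$$
Then $\eta_1$ is the difference of the means, and $\eta_2/N$ is the variance of the difference of the sample means. Put
$$t=\eta_1/\eta_2^{1/2},\qquad \rho_j=\eta_j/\eta_2^{j/2}\quad(j\ge3),$$
with $t=0$ if $\eta_2=0$.

Let $P^\circ$ be the pair obtained by translating $F$ and $G$ to have mean zero. We call $P$ *centered* if $P=P^\circ$. Let $\hat P$ be the pair of empirical distributions of samples of sizes $n$ and $m$ from $P$. For an empirical pair $Q$, define recursively
$$Z_0(Q)=\sqrt N\,t(Q),\qquad J_k(z;P)=\Pr\nolimits_P\{Z_k(\hat P)\le z\},\qquad Z_{k+1}(Q)=\Phi^{-1}\big\{J_k(Z_k(Q);Q^\circ)\big\}. \tag{1}$$
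Infinite values are allowed. Thus $Z_0$ is the signed Welch statistic with plug-in variances, $Z_1$ is its bootstrap prepivot on the normal scale, and $Z_2$ is the double bootstrap prepivot.

### 2.2 Proposed Test Method

Let $P_i$ be the pair of distributions of $X_i$ and $Y_i$, and put $Z_{k,i}=Z_k(\hat P_i)$. The test statistic is
$$T_k=\max_{1\le i\le p}Z_{k,i}^2-2\log p+\log\log p .$$
We reject $H_0$ when $T_k>q_\alpha=-\log\pi-2\log\log\{(1-\alpha)^{-1}\}$. The signs are discarded only after prepivoting. Section 2.4 shows that this order is essential.

### 2.3 Tail Expansion, Limiting Null Distribution and Power

For $B\ge2$, let $\mathcal P(B)$ be the class of pairs in which each distribution is supported on an interval of length $B$ and has variance at least $1/B$. Discrete distributions are allowed.

Let $P^{(s)}$ be the pair whose densities with respect to $F$ and $G$ are proportional to $e^{su/r_x}$ and $e^{-su/r_y}$. For a functional $b$ of pairs, put
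$$Db(P)=\eta_2(P)^{-1/2}\,\frac{d}{ds}b(P^{(s)})\Big|_{s=0}.$$
Since $\eta_j(P^{(s)})=\kappa_P^{(j)}(s)$, we have $D\rho_j=\rho_{j+1}-\frac j2\rho_3\rho_j$. Define
$$b_k=\tfrac13(-D)^k\rho_3 . \tag{2}$$
The first three coefficients are
$$b_0=\tfrac13\rho_3,\qquad b_1=\tfrac12\rho_3^2-\tfrac13\rho_4,\qquad b_2=\tfrac13\rho_5-\tfrac53\rho_3\rho_4+\tfrac32\rho_3^3 .$$

**Theorem 2.1.** For every $k\ge0$ there is a number $a=a(k)$ with the following property. Let $P\in\mathcal P(B)$, $|\eta_1(P)|\le1/N$ and $r_x,r_y\ge1/B$. Then for $\sigma=\pm1$ and $1\le x\le B^{-a}\sqrt N$,
$$\left|\log\frac{\Pr_P\{\sigma Z_k(\hat P)>x\}}{\bar\Phi(x)}+\sigma^{k+1}b_k(P)\frac{x^{k+3}}{N^{(k+1)/2}}\right|\le B^a\left(\frac{x^{k+4}}{N^{(k+2)/2}}+\frac{x}{\sqrt N}\right).$$

**Proof.** See Appendix.

Formula (2) has a simple explanation. Round $k+1$ removes the error term containing $b_k(P)$, but it uses $b_k(\hat P)$ to do so. A sample that falls $x$ standard errors into the tail resembles a tilted population. For such a sample, $b_k(\hat P)-b_k(P)$ is close to $xN^{-1/2}Db_k(P)$, and this difference becomes the next error term.

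Now let $N,p\to\infty$ with $k$ fixed. The populations may depend on $N$. Let $\Gamma=(\gamma_{ij})$ be the correlation matrix of the difference of the sample mean vectors. We use the following assumptions.

- **(A1)** All $P_i$ belong to $\mathcal P(B)$ and $r_x,r_y\ge1/B$, where $\log B=o(\log\min(N,p))$. Moreover, $\max_i|b_k(P_i)|$ is bounded.
- **(A2)** $\max_{i\ne j}|\gamma_{ij}|\le r_1$ for a constant $r_1<1$.
- **(A3)** $\max_j\sum_i\gamma_{ij}^2\le r_2$ for a constant $r_2$.

The bound on $b_k$ is automatic when $B$ is fixed. Call coordinate $i$ *null* if $|\mu_{xi}-\mu_{yi}|\le1/N$. Under $H_0$ all coordinates are null.

**Theorem 2.2.**

(i) Assume (A1) and $\log p=o(N^{(k+1)/(k+3)})$. Under any dependence between coordinates, the probability that $|Z_{k,i}|>\bar\Phi^{-1}(\alpha/(2p))$ for some null coordinate is at most $\alpha+o(1)$.

(ii) If in addition (A2) and (A3) hold and all coordinates are null, then for every real $z$,
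$$\Pr(T_k\le z)\to\exp\{-\pi^{-1/2}e^{-z/2}\}.$$

(iii) Let $n/N$ stay away from $0$ and $1$, and let $\log p=o(N)$. Suppose that the coordinates are independent, with $X_i$ distributed as $r_x(\zeta-\frac14)$ and $Y_i$ as $-r_y(\zeta-\frac14)$, where $\zeta$ is Bernoulli$(\frac14)$. Then (A1)–(A3) and $H_0$ hold, and
$$\Pr(T_k>q_\alpha)\to\alpha\quad\text{if and only if}\quad\log p=o(N^{(k+1)/(k+3)}).$$

**Proof.** See Appendix.

Part (ii) does not come from a Gaussian approximation of the Welch statistics, whose marginal tails are not Gaussian in this range. The proof shows that approximate pivotality itself forces exceedances in most sets of coordinates to be nearly independent. This is similar in spirit to Basu's theorem [15].

Theorem 2.2 also applies to clipped unbounded data. Suppose that $\mathbb E e^{|X_i|/A}\le2$ and $\mathbb E e^{|Y_i|/A}\le2$ for a constant $A$. Suppose also that $r_x$, $r_y$ and all variances are at least $1/A$, and that $p\ge N$. Clipping at $\pm(\log N)^2$ changes the means by $o(1/N)$ and gives (A1) with $B=2(\log N)^2$. Hence (i) holds for the clipped data, and so does (ii) if their correlations satisfy (A2) and (A3).

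Theorem 2.1 also shows that the range stated in [11, Theorem 2.2] is too large. Take independent, identically distributed bounded coordinates with densities and with $\rho_3$ bounded away from zero, and let $\log p\sim N^{2/5}$. The case $k=0$ gives $\max_iZ_{0,i}^2\ge2\log p+cN^{1/10}$ with probability tending to one, for some $c>0$. The Edgeworth prepivot of [11] changes the normal tail only by a polynomial factor. The statistic proposed there consequently diverges under $H_0$, or is undefined.

We next consider power. The signal need only exceed $\sqrt{2\log p}$ by a fixed factor.

**Theorem 2.3.** Assume (A1) and $\log p=o(N^{(k+1)/(k+3)})$. If, for some fixed $\delta>0$,
$$\max_i\frac{|\mu_{xi}-\mu_{yi}|}{\{\operatorname{Var}(X_i)/n+\operatorname{Var}(Y_i)/m\}^{1/2}}\ge(1+\delta)\sqrt{2\log p},$$
then $\Pr(T_k>q_\alpha)\to1$.

**Proof.** See Appendix.

### 2.4 Prepivots of the Absolute Root

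Prepivoting the absolute root gives the p-values
$$U_0(Q)=2\bar\Phi(|Z_0(Q)|),\qquad U_{k+1}(Q)=\Pr\nolimits_{Q^\circ}\{U_k(\hat P)\le U_k(Q)\}.$$
Apart from the treatment of ties, $1-\min_iU_1(\hat P_i)$ is the bootstrap statistic introduced in [11].

**Theorem 2.4.** Let $n=m$ and $P_0=(F,F)$, where $F$ is a fixed bounded distribution with mean zero and excess kurtosis $\varkappa>0$. Let $x/N^{1/4}\to\infty$ and $x/N^{1/2}\to0$, and put $u=2\bar\Phi(x)$. Let $P_N$ be the centered version of $P_0^{(s)}$ with $s=x\{N\eta_2(P_0)\}^{-1/2}$. Then for every fixed $k\ge1$,
$$\log\frac{\Pr_{P_0}(U_k\le u)}{u}\le-\{2^{k-1}+o(1)\}\frac{\varkappa x^4}{3N},\qquad
\log\frac{\Pr_{P_N}(U_k\le u)}{u}\ge\{2^{k-1}+o(1)\}\frac{\varkappa x^4}{3N},$$
with equality when $k=1$.

In particular, let $N^{1/2}\ll\log p\ll N$ and $u=\alpha/p$, and let the coordinates be independent. The test that rejects when $\min_iU_k(\hat P_i)\le\alpha/p$ has size tending to $0$ if every coordinate follows $P_0$, and to $1$ if every coordinate follows $P_N$.

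**Proof.** See Appendix.

The obstruction is a lack of smoothness. The logarithm of the two-sided tail depends on $|\rho_3|$, and iteration takes repeated differences of this function across its corner at zero. The first failure in Theorem 2.4 occurs with identical populations and equal sample sizes.

## 3 Discussion

Under (A1)–(A3), $k$ rounds of prepivoting calibrate the maximum test for $\log p=o(N^{(k+1)/(k+3)})$, and this range is sharp. The gain requires that the signed statistic be prepivoted.

The theorems concern exact bootstrap distributions, which are expensive to simulate at level $1/p$. The proof supplies an analytic substitute. Lemma A.3 constructs, by a finite recursion, a polynomial $f_k$ in $t$ whose coefficients depend on finitely many sample moments. The proofs of Theorems 2.1 and 2.2 apply unchanged with $\sqrt Nf_k$ in place of $Z_k$.

We have not studied finite sample performance, unclipped unbounded data, or a number of rounds that grows with $N$. The last question needs new estimates, because $b_k$ grows factorially in the example of Theorem 2.2(iii).

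## Appendix

We use Cramér's change of measure at a dominating point (see [16]), and the inequalities of Hoeffding, Bernstein, Pinsker and Berry–Esseen.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They satisfy $C\le B^a$ and $c\ge B^{-a}$, where $a$ depends only on objects held fixed, such as $k$ and the quantities $f,K,d,\nu$ below. The notation $O(\cdot)$ refers to such constants. We assume $r_x,r_y\ge1/B$ and $N\ge C$. The latter is implied by the range of $x$ in Theorem 2.1.

A function or density $v$ on a pair has one part for each population. Write
$$\langle v\rangle_P=r_x\int v_x\,dF+r_y\int v_y\,dG,\qquad \mathrm{KL}(Q\|P)=\langle\log(dQ/dP)\rangle_Q .$$

Let $\mathcal A$ be the set of polynomials in $r_x^{\pm1}$, $r_y^{\pm1}$, $\eta_2^{-1/2}$ and the central moments of the two distributions. Its elements take the same value at $Q$ and $Q^\circ$. A *polynomial root* is a finite sum
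$$f=t+\sum_{j\ge2}a_jt^j,\qquad a_j\in\mathcal A .$$

Fix such an $f$, and let $d\ge2$ be at least the highest order of a moment appearing in it. Let $\xi(u)\in\mathbb R^{2d}$ equal $(u,\dots,u^d,0,\dots,0)$ in the first population and $(0,\dots,0,u,\dots,u^d)$ in the second. Then $f(Q)$ is a function of $M(Q)=\langle\xi\rangle_Q$, and we denote this function by $f$ as well.

Fix a centered $P\in\mathcal P(B)$. Let $\mathcal B$ be a ball about $M(P)$ on which both variances are at least $1/(2B)$. Its radius may be any sufficiently small constant $c$. On $\mathcal B$, the derivatives of $f$ of each fixed order are $O(1)$. We write $Q\in\mathcal B$ for $M(Q)\in\mathcal B$. Finally, put
$$\psi(u)=\eta_2(P)^{-1/2}\,(u/r_x,\ -u/r_y),\qquad\text{so that }\langle\psi^2\rangle_P=1 .$$

### Proof of Theorem 2.1

We need four lemmas.

**Lemma A.1.** For $|y|\le c$ there is a pair $Q_y$, with densities proportional to $e^{\theta\cdot\xi}$ with respect to $P$, such that $M_y=M(Q_y)$ satisfies
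$$f(M_y)=y,\qquad\theta=\lambda\nabla f(M_y),\qquad\lambda=y+O(y^2).$$
Put $H(y,P)=\operatorname{sgn}(y)\{2\,\mathrm{KL}(Q_y\|P)\}^{1/2}$. Then the following hold.

(a) We have $\partial_yH=1+O(y)$. For each fixed $K\ge3$,
$$H(y,P)=h(y,P)+O(|y|^K),\qquad h(y,P)=y+\sum_{l=2}^{K-1}\beta_l(P)y^l,$$
where the $\beta_l\in\mathcal A$ are determined by $f$.

(b) We have $dQ_y/dP=1+y\psi+O(y^2)$. Every pair $Q$ with a density of this form satisfies $b(Q)=b(P)+yDb(P)+O(y^2)$ for each fixed $b\in\mathcal A$.

(c) If $Q\in\mathcal B$ has a bounded density with respect to $P$ and $f(Q)=y$, then
$$\mathrm{KL}(Q\|P)=\tfrac12H(y,P)^2+\{1+O(y)\}\,\mathrm{KL}(Q\|Q_y)\ \ge\ \tfrac12H(y,P)^2 .$$

**Proof.** Let $\Lambda(\theta)=r_x\log\int e^{\theta\cdot\xi}dF+r_y\log\int e^{\theta\cdot\xi}dG$. The pair tilted by $\theta$ has moment vector $\nabla\Lambda(\theta)$, and its divergence from $P$ is $I=\theta\cdot\nabla\Lambda(\theta)-\Lambda(\theta)$.

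For $|\lambda|\le c$, the map $\theta\mapsto\lambda\nabla f(\nabla\Lambda(\theta))$ is a contraction of a small ball about zero. Its fixed point
$$\theta(\lambda)=\lambda\nabla f(M(P))+O(\lambda^2)$$
is smooth, with derivatives of each fixed order $O(1)$. Since $t(P)=0$, we have $\nabla f(M(P))\cdot\xi=\psi$. Therefore $y(\lambda)=f(\nabla\Lambda(\theta(\lambda)))$ satisfies $y(0)=0$ and $y'(0)=\langle\psi^2\rangle_P=1$. Inverting this function defines $Q_y$ and gives the density in (b). The pair $P^{(s)}$ with $s=y\eta_2^{-1/2}$ has a density of the same form, which proves the rest of (b).

Along the curve, $dI=\theta\cdot dM_y=\lambda\,dy$. Hence $2I/y^2=1+O(y)$ is smooth, and so is $H=y(2I/y^2)^{1/2}$. The Taylor coefficients of $H$ are found by implicit differentiation at zero, where the only linear maps to be inverted are identities. They are therefore polynomials in the derivatives of $\Lambda$ at $0$ and of $f$ at $M(P)$. All these derivatives belong to $\mathcal A$. This proves (a).

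For (c), put $\Delta=M(Q)-M_y$. Direct substitution gives
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q_y)+I+\theta\cdot\Delta .$$
Since $f(M_y+\Delta)=f(M_y)$, we have $\theta\cdot\Delta=\lambda\nabla f(M_y)\cdot\Delta=O(|y||\Delta|^2)$. Pinsker's inequality gives $|\Delta|^2\le C\,\mathrm{KL}(Q\|Q_y)$, and (c) follows. ∎

**Lemma A.2.** Let $\sigma=\pm1$, $0\le y\le c$, $H=H(\sigma y,P)$ and $E=\{\hat P\in\mathcal B,\ \sigma f(\hat P)\ge y\}$. Then
$$\Pr\nolimits_P(E)=\bar\Phi(\sqrt N|H|)\{1+O(y+N^{-1/2})\}, \tag{A.1}$$
also with strict inequality in $E$. For every $\Delta\ge0$,
$$\Pr\nolimits_P\{E,\ |M(\hat P)-M_{\sigma y}|\ge\Delta\}\le C\exp(-NH^2/2-cN\Delta^2). \tag{A.2}$$

**Proof.** Put
$$V=\sqrt N\{M(\hat P)-M_{\sigma y}\},\qquad W=\sigma\nabla f(M_{\sigma y})\cdot V,\qquad s=\sqrt N|\lambda| .$$
Let a tilde denote sampling from $Q_{\sigma y}$. Then
$$\Pr\nolimits_P(E)=e^{-NH^2/2}\,\tilde{\mathbb E}(e^{-sW};E).$$
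When $\hat P\in\mathcal B$, Taylor's formula gives
$$\sqrt N\{\sigma f(\hat P)-y\}=W+O(|V|^2/\sqrt N). \tag{A.3}$$
Thus $e^{-sW}\le e^{Cy|V|^2}$ on $E$. Hoeffding's inequality gives $\widetilde{\Pr}(|V|\ge v)\le Ce^{-cv^2}$. This proves (A.2) for $y$ small enough.

The symmetric difference of $E$ and $\{W\ge0\}$ lies in $\{|W|\le C|V|^2/\sqrt N\}$. Inside $\mathcal B$ this follows from (A.3). Outside $\mathcal B$ it follows from $|V|\ge c\sqrt N$ and $|W|\le C|V|$.

Split each sample into two nearly equal parts. This writes $V=V'+V''$ with independent centered terms, and each term contributes at least $1/4$ to $\tau^2=\widetilde{\operatorname{Var}}\,W=1+O(y)$. If $|V|\ge j$, one of the two terms has norm at least $j/2$. Condition on that term and apply the Berry–Esseen inequality to the contribution of the other term to $W$. This gives
$$\widetilde{\Pr}\{|V|\ge j,\ |W|\le C(j+1)^2/\sqrt N\}\le C(j+1)^2N^{-1/2}e^{-cj^2}.$$
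Multiply by $e^{Cy(j+1)^2}$ and sum over the shells $j\le|V|<j+1$. It follows that replacing $E$ by $\{W\ge0\}$ changes the tilted expectation by $O(N^{-1/2})$.

The function $w\mapsto e^{-sw}1_{\{w\ge0\}}$ has total variation at most $2$. A second use of the Berry–Esseen inequality therefore gives
$$\tilde{\mathbb E}(e^{-sW};E)=\Psi(s\tau)+O(N^{-1/2}),\qquad\Psi(z)=e^{z^2/2}\bar\Phi(z).$$
For $z\ge0$ we have $\Psi(z)\ge c/(1+z)$ and $|z\Psi'(z)/\Psi(z)|\le1$. Since $s\tau=\sqrt N|H|\{1+O(y)\}$, this proves (A.1). The argument for strict inequality is the same. ∎

From now on fix $K=k+3$. Define polynomial roots by
$$f_0=t,\qquad f_{j+1}(Q)=h_j(f_j(Q),Q),$$
where $H_j$ and $h_j$ are the functions of Lemma A.1 for $f=f_j$.

**Lemma A.3.** For $0\le j\le k$ the following hold.

(a) For every empirical pair $Q\in\mathcal P(B)$ with $|t(Q)|\le c$,
$$N^{-1/2}Z_j(Q)=f_j(Q)+O(|t(Q)|^K+N^{-1}).$$

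(b) For every centered $P\in\mathcal P(B)$ and $|y|\le c$,
$$N^{-1/2}\Phi^{-1}\{J_j(\sqrt Ny;P)\}=H_j(y,P)+O(|y|^K+N^{-1}).$$
This also holds with strict inequality in the definition of $J_j$.

**Proof.** Statement (a) is trivial for $j=0$. Statements (a) and (b) for $j$, with $P=Q^\circ$, give (a) for $j+1$ by (1) and Lemma A.1(a). It remains to deduce (b) from (a).

Take $\mathcal B$ so small that on it $|t|\le2|f_j|$ and (a) applies with $2B$ in place of $B$. After shrinking $\mathcal B$ again, the maps $z\mapsto z\pm C(|z|^K+N^{-1})$ have derivative at least $1/2$ on the range of $f_j$. Hence there is $e=O(|y|^K+N^{-1})$ such that, for $\hat P\in\mathcal B$,
$$f_j(\hat P)\ge y+e\ \Rightarrow\ Z_j>\sqrt Ny,\qquad f_j(\hat P)\le y-e\ \Rightarrow\ Z_j<\sqrt Ny. \tag{A.4}$$

Apply (A.1) at the two points $y\pm e$, using the upper tail at a nonnegative point and the lower tail at a negative one. By Hoeffding's inequality, $\Pr(\hat P\notin\mathcal B)\le Ce^{-cN}$. After reducing the range of $y$, this is absorbed in the relative error of (A.1). Finally, a relative error $O((1+z)/\sqrt N)$ in $\bar\Phi(z)$, for $0\le z\le c\sqrt N$, corresponds to a change $O(N^{-1/2})$ in $z$. This proves (b). ∎

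Suppose that the two samples are translated by amounts differing by at most $1/N$. This leaves the coefficients of $f_j$ unchanged and changes $t$ by $O(1/N)$. Thus (A.4) remains true with $Z_j$ computed from the translated data and $f_j$ from the untranslated data. For null coordinates we may therefore assume that $P$ is centered.

**Lemma A.4.** For $0\le j\le k$,
$$H_j(y,P)=y+b_j(P)y^{j+2}+O(|y|^{j+3}).$$

**Proof.** By Lemma A.1(a) it suffices to identify the Taylor coefficients, so let $y>0$.

For $j=0$, take $Q=P^{(s)}$ with $s=y\eta_2^{-1/2}$. Then
$$t(Q)=\frac{\kappa_P'(s)}{\kappa_P''(s)^{1/2}}=y+O(y^3),\qquad \mathrm{KL}(Q\|P)=s\kappa_P'(s)-\kappa_P(s)=\frac{y^2}2+\frac{\rho_3y^3}3+O(y^4).$$
The densities of $Q$ and $Q_{t(Q)}$ differ by $O(y^2)$, so the divergence between them is $O(y^4)$. Lemma A.1(c) now gives $H_0=y+\rho_3y^2/3+O(y^3)$.

Suppose the assertion holds for some $j<k$ and all $B$. The first nonlinear term of $h_j$ is then $b_jy^{j+2}$ at every pair. Let $Q$ have density $1+y\psi+O(y^2)$. Then $f_j(Q)=y+O(y^2)$, and Lemma A.1(a),(b) give
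$$f_{j+1}(Q)=H_j(f_j(Q),P)+y^{j+3}Db_j(P)+O(y^{j+4}). \tag{A.5}$$

First let $Q$ be the pair of Lemma A.1 for $f_{j+1}$ at $y$. By Lemma A.1(c) for $f_j$, and by (A.5),
$$H_{j+1}(y,P)=\{2\,\mathrm{KL}(Q\|P)\}^{1/2}\ge H_j(f_j(Q),P)=y-y^{j+3}Db_j(P)+O(y^{j+4}).$$

Next let $Q$ be the pair for $f_j$ at the point $y'=y+O(y^2)$ where $H_j(y',P)=y$. By Lemma A.1(c) for $f_{j+1}$, and by (A.5),
$$y=\{2\,\mathrm{KL}(Q\|P)\}^{1/2}\ge H_{j+1}(f_{j+1}(Q),P)=H_{j+1}(y,P)+y^{j+3}Db_j(P)+O(y^{j+4}).$$
The two inequalities prove the assertion for $j+1$, since $b_{j+1}=-Db_j$. ∎

We now complete the proof of Theorem 2.1. Put $y=x/\sqrt N$. By Lemmas A.3 and A.4,
$$\Pr(\sigma Z_k>x)=\bar\Phi(x+\Delta),\qquad\Delta=\sigma^{k+1}\sqrt N\,b_ky^{k+2}+O(\sqrt Ny^{k+3}+N^{-1/2}).$$
For $x\ge1$ and $|\Delta|\le x/2$,
$$\log\{\bar\Phi(x+\Delta)/\bar\Phi(x)\}=-x\Delta-\Delta^2/2+O(|\Delta|/x).$$
The right side equals $-\sigma^{k+1}b_kNy^{k+3}+O(Ny^{k+4}+y)$, as required. ∎

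### Proof of Theorem 2.2

Part (i) follows from Theorem 2.1 and the union bound. For part (ii) we need the following lemma, which says that the tilt of a nearly pivotal root is nearly linear.

**Lemma A.5.** Let $\varphi=dQ_y/dP$ for the root $f_k$, with $|y|\le c$. In each population, let $1+l$ be the $L^2$ projection of $\varphi$ on the affine functions, and put $\varepsilon=\varphi-1-l$. Then $l$ is a multiple of $u$ in each population, and
$$l=O(y),\qquad\varepsilon=O(y^2),\qquad\langle\varepsilon^2\rangle_P=O(|y|^{k+4}).$$

**Proof.** Since $P$ is centered and $\varphi$ has mean one, $l$ is a multiple of $u$. The first two bounds follow from Lemma A.1(b).

The residual $\varepsilon$ is orthogonal to $1$ and $u$ in each population. Hence $dP'=(1+\varepsilon)\,dP$ defines a centered pair in $\mathcal P(2B)$. For small $y$ we have $\varphi\le9/8$ and $\log(1+\varepsilon)\ge\varepsilon-\frac23\varepsilon^2$. Since $\langle\varphi\varepsilon\rangle_P=\langle\varepsilon^2\rangle_P$,
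$$\mathrm{KL}(Q_y\|P)-\mathrm{KL}(Q_y\|P')=\langle\varphi\log(1+\varepsilon)\rangle_P\ge\tfrac14\langle\varepsilon^2\rangle_P .$$
By Lemma A.1(c) at $P'$ and Lemma A.4, the left side is at most
$$\tfrac12H_k(y,P)^2-\tfrac12H_k(y,P')^2=\{b_k(P)-b_k(P')\}y^{k+3}+O(|y|^{k+4}).$$
Finally, $b_k(P)-b_k(P')=O(y^2)$. ∎

**Proof of (ii).** We may take all coordinates centered. Put $x^2=2\log p-\log\log p+z$ and $y=x/\sqrt N$. Then $2p\bar\Phi(x)\to\pi^{-1/2}e^{-z/2}$. Also $Ny^{k+3}\to0$, so eventually $y\le N^{-1/(k+3)}$. By (A1), every constant $C$ satisfies
$$Cy\to0,\qquad CNy^{k+4}\to0,\qquad Cx^2p^{-1/8}\to0. \tag{A.6}$$

Let $E_{i\sigma}$ be the event of Lemma A.2 for coordinate $i$ and root $f_k$. By (A.1), (A.4) and Lemma A.4, uniformly in $i$ and $\sigma$, it has probability $\bar\Phi(x)\{1+o(1)\}$ and differs from $\{\sigma Z_{k,i}>x\}$ by an event of probability $o(1/p)$. It suffices to show that the number of events $E_{i\sigma}$ that occur has a Poisson limit. By the method of factorial moments, we must prove for every fixed $\nu$ that
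$$\sum\Pr\Big(\bigcap_{a=1}^\nu E_{i_a\sigma_a}\Big)=\{2p\bar\Phi(x)\}^\nu+o(1). \tag{A.7}$$
The sum is over all signs and all ordered tuples of distinct indices. Repeated indices do not contribute, since $E_{i,+}$ and $E_{i,-}$ are disjoint.

*Step 1: most tuples are regular.* Let $\varphi_a=1+l_a+\varepsilon_a$ be the density of Lemma A.5 for coordinate $i_a$ at $\sigma_ay$. Consider products $v=\prod_{b\ne a}v_b$, where $v_b$ is one of the following functions of coordinate $i_b$: the constant $1$, the coordinate itself, $l_b$, $\varepsilon_b$, or a component of $\varphi_b\xi$. Call the tuple *regular* if
$$|\mathbb E(X_{i_a}v)|\le p^{-1/8}\sup|v|$$
for every $a$ and every such $v$, and if the same holds in the second population.

By (A3), the operator norm of $\Gamma$ is at most $(r_2p)^{1/2}$. Hence the covariance matrix of each population has operator norm at most $Cp^{1/2}$. By the Cauchy–Schwarz inequality,
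$$\sum_i\{\mathbb E(X_iv)\}^2\le Cp^{1/2}\,\mathbb Ev^2 .$$
When the other indices and signs are fixed, at most $Cp^{3/4}$ values of $i_a$ therefore violate the condition for $a$. Thus at most $Cp^{\nu-1/4}$ tuples are irregular. In a regular tuple, $\gamma_{i_ai_b}=O(p^{-1/8})$ for $a\ne b$.

*Step 2: a joint change of measure.* Fix a regular tuple and expand $\prod_a(1+l_a+\varepsilon_a)$. In either population, the nonconstant terms are of three kinds:

- A term with one nonconstant factor has mean zero.
- A term with at least two nonconstant factors, one of them an $l_a$, has mean $O(y^2p^{-1/8})$ by regularity.
- Every other term contains two residuals, and has mean $O(y^{k+4})$ by Lemma A.5.

By (A.6), $\mathbb E\prod_a\varphi_a=1+o(1/N)$ in both populations.

Reweight each observation vector by $\prod_a\varphi_a$, normalized to have mean one, and denote this law by a tilde. Define $H_a,V_a,W_a,s_a$ for coordinate $i_a$ as in Lemma A.2. Then $s_a\sim x$, $NH_a^2-x^2\to0$, and
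$$\Pr\Big(\bigcap_aE_{i_a\sigma_a}\Big)=\{1+o(1)\}\,e^{-\nu x^2/2}\,\tilde{\mathbb E}\Big(e^{-\sum_as_aW_a};\ \bigcap_aE_{i_a\sigma_a}\Big). \tag{A.8}$$

To find the mean of $V_a$, expand $\varphi_a\xi\prod_{b\ne a}(1+l_b+\varepsilon_b)$, where $\xi$ is evaluated at coordinate $i_a$. Terms containing an $l_b$ have mean $O(yp^{-1/8})$. Terms containing an $\varepsilon_b$ have mean $O(y^{(k+4)/2})$. Hence
$$\tilde{\mathbb E}V_a=O\big(xp^{-1/8}+(Ny^{k+4})^{1/2}\big),$$
and $\tilde{\mathbb E}W_a\to0$ by (A.6). The reweighting density is $1+O(y)$, so $\widetilde{\operatorname{Cov}}(W_a,W_b)=\sigma_a\sigma_b\gamma_{i_ai_b}+O(y)$.

Thus $W=(W_1,\dots,W_\nu)$ is a sum of independent vectors of size $O(N^{-1/2})$, with mean tending to zero and covariance matrix tending to the identity. This holds along any sequence of regular tuples.

*Step 3: regular tuples factorize.* We use the classical Fourier argument for local limit theorems [17, Chapter 10]. By the central limit theorem, the characteristic function $\chi$ of $W$ converges pointwise to $e^{-|v|^2/2}$. Symmetrizing each summand and using $\cos w\le1-w^2/3$ for $|w|\le1$ gives
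$$|\chi(v)|\le e^{-|v|^2/4}\qquad\text{for }|v|\le c\sqrt N .$$

Let $\Pi_N$ be $\prod_as_a$ times the tilted law of $(s_aW_a)_a$. We have $s_a\to\infty$ and $s_a/(c\sqrt N)\to0$. Fourier inversion and dominated convergence therefore give
$$\int g\,d\Pi_N\to(2\pi)^{-\nu/2}\int g(w)\,dw \tag{A.9}$$
for every continuous integrable $g$ with compactly supported Fourier transform. They also bound the left side uniformly over translates of $g$.

Choose such a $g$ that is strictly positive. Applying (A.9) to the functions $g(w)e^{\mathrm iv\cdot w}$, and using Lévy's continuity theorem, shows that $\Pi_N$ converges vaguely to $(2\pi)^{-\nu/2}$ times Lebesgue measure. The bound for translates shows that unit cubes have uniformly bounded $\Pi_N$-measure. Consequently, for each fixed real $\delta$,
$$\tilde{\mathbb E}\big(e^{-\sum_as_aW_a};\ s_aW_a\ge\delta\text{ for all }a\big)\sim e^{-\nu\delta}(x\sqrt{2\pi})^{-\nu}. \tag{A.10}$$

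If all $|V_a|\le y^{-1/4}$, then each $\hat P_{i_a}$ lies in its ball. By (A.3), the event $E_{i_a\sigma_a}$ then lies between the two events $\{s_aW_a\ge\pm Cy^{1/2}\}$. On the remaining set, the integrands in (A.8) and (A.10) are at most a constant times $\exp(Cy\sum_a|V_a|^2)$. By Hoeffding's inequality, that set contributes at most $C\exp(-cy^{-1/2})=o(x^{-\nu})$. Letting $\delta\to0$ from both sides in (A.10) gives
$$\Pr\Big(\bigcap_aE_{i_a\sigma_a}\Big)\sim\bar\Phi(x)^\nu$$
uniformly over regular tuples.

*Step 4: irregular tuples are negligible.* Let $S_i$ be the difference of the sample means in coordinate $i$, divided by its true standard deviation. Outside an event of probability $p^{-\nu-1}$, all coordinates of a given tuple satisfy $|M(\hat P_i)-M(P_i)|\le Cy$. In that case $E_{i\sigma}$ implies $\sigma S_i\ge x(1-Cy)$.

Fix $\omega>0$ with $\nu^2\omega<\min\{1/4,\ (1-r_1)/(1+r_1)\}$. Join distinct indices $i,j$ when $|\gamma_{ij}|>\omega$. By (A3), this graph has degrees at most $r_2/\omega^2$.

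Suppose that weights $w_a\in[0,1]$ have sum $A\ge1$ and that $\operatorname{Var}(\sum_aw_a\sigma_aS_{i_a})\le A+\nu^2\omega$. Bernstein's inequality then gives
$$\Pr\Big(\bigcap_aE_{i_a\sigma_a}\Big)\le p^{-A+\nu^2\omega+o(1)}+p^{-\nu-1}. \tag{A.11}$$

If the tuple contains no edge, take all weights equal to one, so that $A=\nu$. There are at most $p^{\nu-1/4+o(1)}$ irregular tuples, so their total contribution tends to zero.

Otherwise the tuple has $\ell<\nu$ connected components, and the number of such tuples is at most a constant times $p^\ell$. Give weight $1/(1+r_1)$ to two indices in one component, weight one to a single index in each other component, and weight zero to the rest. By (A2), the variance condition holds with
$$A=\ell-1+\frac2{1+r_1}=\ell+\frac{1-r_1}{1+r_1}.$$
By (A.11), these tuples also contribute $o(1)$. This proves (A.7). ∎

**Proof of (iii).** Here $\kappa_P$ is the cumulant generating function of $\zeta-\frac14$. Write the success probability along the tilted family as $\sin^2(\vartheta/2)$. Then $\rho_3=2\cot\vartheta$ and $D=d/d\vartheta$, so
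$$b_k=\tfrac23\Big(-\frac d{d\vartheta}\Big)^k\cot\vartheta\,\Big|_{\vartheta=\pi/3}.$$
Since $-\cot'=1+\cot^2$, this is the value of a nonzero polynomial in $\cot\vartheta$ with nonnegative coefficients. Hence $b_k>0$.

Sufficiency follows from (ii). For necessity, take $x$ as above with $z=q_\alpha$. If the condition on $p$ fails, then $x^{k+3}N^{-(k+1)/2}\to\tau\in(0,\infty]$ along a subsequence. By Theorem 2.1, along that subsequence,
$$\frac{\Pr(|Z_k|>x)}{2\bar\Phi(x)}\to R=\begin{cases}\cosh(b_k\tau),&k\text{ even},\\ e^{-b_k\tau},&k\text{ odd}.\end{cases}$$
By independence, the size tends to $1-(1-\alpha)^R$. Since $R\ne1$, this differs from $\alpha$. ∎

### Proof of Theorem 2.3

Put $y=(2\log p/N)^{1/2}$, and choose $i$ with $|t(P_i)|\ge(1+\delta)y$. Suppose $t(P_i)>0$; the other case is treated in the same way. By Chebyshev's inequality, with probability tending to one, $\hat P_i\in\mathcal P(2B)$ and $t(\hat P_i)\ge(1+\delta/2)y$.

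By induction in (1), $Z_k(Q)$ is a nondecreasing function of $t(Q)$ when $Q^\circ$ is fixed. We may therefore translate one sample until $t=(1+\delta/2)y$ and apply Lemma A.3(a). This gives
$$Z_{k,i}\ge\{1+\delta/2-o(1)\}\sqrt{2\log p},$$
which eventually exceeds the critical value. ∎

### Proof of Theorem 2.4

Put $\delta=x/\sqrt N\to0$ and $L=N\delta^4\to\infty$. We use Lemmas A.1 and A.2 for $f=t$, with $K\ge4$ and with $d\ge4$ large enough to cover the moments in $\beta_3$. Write $\beta=\beta_3(P_0)$.

Call a pair *near* if its supports have bounded length and its moment vector is within $O(\delta)$ of $M(P_0)$. All estimates below are uniform once these bounds are fixed. Since $\rho_3(P_0)=0$ and $\rho_4(P_0)=\varkappa$, near pairs satisfy $\rho_3=O(\delta)$ and $D\rho_3=\varkappa+O(\delta)$.

Define Lipschitz, positively homogeneous functions by
$$A_0(g,w)=g,\qquad A_j^*(g,w)=\max_{\pm}A_j(\pm g,w),\qquad A_{j+1}(g,w)=A_j(g,w)-A_j^*(g-w,w).$$

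We claim the following for every $j\ge0$. Let $P$ be centered and near, let $0\le y=O(\delta)$, and put
$$u=2\bar\Phi(\sqrt Ny),\qquad g=-Ny^3\rho_3(P)/3,\qquad w=Ny^4\varkappa/3 .$$
Then for $\sigma=\pm1$,
$$\log\Pr\nolimits_P\{U_j\le u,\ \sigma t(\hat P)\ge0\}=\log u+A_j(\sigma g,w)-1_{\{j=0\}}N\beta y^4+o(L). \tag{A.12}$$

For $j=0$ this follows from (A.1), because
$$NH_0(\sigma y,P)^2/2=Ny^2/2-\sigma g+N\beta y^4+o(L).$$

Suppose the claim holds up to $j$. For a near empirical pair $Q$, define $y_i\ge0$ by $U_i(Q)=2\bar\Phi(\sqrt Ny_i)$, so that $y_0=|t(Q)|$. Apply (A.12) at $Q^\circ$ and combine the two signs. For $i\le j$, provided $y_i=O(\delta)$, this gives
$$\log\frac{U_{i+1}(Q)}{U_i(Q)}=A_i^*\Big(-\frac{Ny_i^3\rho_3(Q)}3,\ \frac{Ny_i^4\varkappa}3\Big)-1_{\{i=0\}}N\beta y_i^4+o(L). \tag{A.13}$$
The right side is $O(L)$. Since $-(\log\bar\Phi)'(z)\ge z$, it follows that $y_{i+1}^2-y_i^2=O(\delta^4)$. Thus the proviso holds at each step, and
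$$y_i^2=t(Q)^2+O(\delta^4)\qquad(i\le j+1). \tag{A.14}$$

Now fix $P$, $y$ and $\sigma$, and let
$$\mathcal T=\{|M(\hat P)-M_{\sigma y}|\le2\delta^{3/2}\}.$$
Consider an event $\{U_i\le u',\ \sigma t(\hat P)\ge0\}$ with $i\le j+1$ and $u'=ue^{O(L)}$. We first show that its part outside $\mathcal T$ is negligible.

By Hoeffding's inequality, $\hat P$ is near, with a large enough constant, except with probability at most $ue^{-N\delta^2}$. When $\hat P$ is near, (A.14) shows that the event implies $\sigma t(\hat P)\ge y'$, where $y'=\{\max(y^2-C\delta^4,0)\}^{1/2}$. We have
$$|M_{\sigma y'}-M_{\sigma y}|=O(\delta^2),\qquad NH_0(\sigma y',P)^2=Ny^2+O(L).$$
By (A.2), the corresponding probability outside $\mathcal T$ is at most $C\exp(-Ny^2/2+CL-cN\delta^3)$. Now $N\delta^3$ dominates both $L$ and $\log N$. The whole part outside $\mathcal T$ therefore has probability at most $ue^{-cN\delta^3}$, which is negligible compared with $ue^{O(L)}$.

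On $\mathcal T$, Lemma A.1(b) and (A.14) give
$$y_j=y+O(\delta^{3/2}),\qquad\rho_3(\hat P)=\rho_3(P)+\sigma y\varkappa+O(\delta^{3/2}).$$
Since $A_j^*$ is even in its first argument, (A.13) becomes
$$\log U_{j+1}=\log U_j+\Theta+o(L),\qquad\Theta=A_j^*(\sigma g-w,w)-1_{\{j=0\}}N\beta y^4,$$
where $\Theta$ is not random. Hence, on $\mathcal T$, the event $\{U_{j+1}\le u\}$ lies between two events $\{U_j\le ue^{-\Theta\pm o(L)}\}$.

These two levels correspond to thresholds $y+O(\delta^2)$, which change $g$ and $w$ by $o(L)$. If one of the levels exceeds one, then $y=O(\delta^2)$ and $\Theta=o(L)$, so replacing that level by one changes its logarithm by $o(L)$. Applying (A.12) for $j$ at the two levels now gives (A.12) for $j+1$; when $j=0$ the terms in $\beta$ cancel. This proves the claim.

It remains to bound the recursion. Put $d_j=A_j(1,1)-A_j(0,1)$, so that $d_0=1$. Then
$$A_{j+1}(1,1)=d_j,\qquad A_{j+1}(0,1)=A_j(0,1)-A_j^*(1,1)\le-d_j .$$
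Thus $d_{j+1}\ge2d_j$, and for $k\ge1$,
$$A_k^*(0,1)\le-2^{k-1},\qquad A_k^*(1,1)\ge2^{k-1}.$$
Direct calculation gives equality when $k=1$.

Finally take $y=\delta$, so that $w=\varkappa x^4/(3N)$. Under $P_0$ we have $g=0$. The pair $P_N$ is near and has $\rho_3=\varkappa\delta+O(\delta^2)$, so under $P_N$ we have $g=-w+o(L)$. Combining the two signs in (A.12) gives both inequalities of the theorem. With $u=\alpha/p$, the quantity $p\Pr(U_k\le u)$ tends to $0$ under $P_0$ and to $\infty$ under $P_N$. The statements about size follow by independence. ∎
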